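\documentclass{amsart}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{microtype,fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Bernoulli}{\mathrm{Bernoulli}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Lyapunov exponent bounds by waiting times for a Bernoulli matrix model related to random Fibonacci sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider products of independent matrices $\left(\begin{smallmatrix}\epsilon&1\\1&0\end{smallmatrix}\right)$ with $\epsilon\sim\Bernoulli(p)$ and $0<p<1$. For $p=\frac12$, Majumdar, Mariano, Panzo, Peng and Sisti proved that the top Lyapunov exponent lies between $\frac{\log c_n}{(n+7)2^n}$ and $\frac{\log c_n}{(n+4)2^n}$, where $c_n$ comes from a Fibonacci-like array, and that both bounds converge to it. We give a short proof of this theorem in which $n+7$ and $n+4$ are the means of two waiting times. The proof rests on the strong law of large numbers for real random variables and needs neither an invariant measure nor Furstenberg's theorem. It gives converging bounds of the same form for every $0<p<1$.
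\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The aim of this paper is to give a simpler proof of the Lyapunov exponent bounds of Majumdar, Mariano, Panzo, Peng and Sisti \cite{MMPPS}. Fix $0<p<1$, let $\{\epsilon_i\}_{i\ge1}$ be independent with $\mathbb P(\epsilon_i=1)=p$ and $\mathbb P(\epsilon_i=0)=1-p$, and put
\begin{equation}\label{eq:model}
Y_i=\begin{pmatrix}\epsilon_i&1\\1&0\end{pmatrix},\qquad S_m=Y_mY_{m-1}\cdots Y_1,\qquad S_0=I.
\end{equation}
The \emph{top Lyapunov exponent} of this model is
\begin{equation}\label{eq:lyap}
\lambda(p):=\lim_{m\to\infty}\frac1m\E\big[\log\|S_m\|\big].
\end{equation}
The limit exists by subadditivity and is the same for all matrix norms.

The general theory of such exponents goes back to Furstenberg and Kesten \cite{FK} and is presented in \cite{BL}. Closed formulas are rare, so much of the literature concerns estimates. For nonnegative matrices, Key \cite{Key90} obtained lower bounds from supermultiplicative functionals. Protasov and Jungers \cite{PJ} used positive homogeneous functionals to obtain two-sided bounds from products of length $n$, with a gap of order at most $1/n$ under mild positivity assumptions.

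The matrices \eqref{eq:model} generate the recurrence $x_{m+1}=\epsilon_m x_m+x_{m-1}$. This is a relative of the random Fibonacci sequences, in which the random coefficient is a sign. The growth rates of those sequences were determined by Viswanath \cite{Viswanath} for a fair coin and by Janvresse, Rittaud and de la Rue \cite{JRR} for a biased one. For the model \eqref{eq:model} itself, Goswami \cite{Goswami} described the invariant distribution, which is the law of a positive random variable $X$ satisfying $X\sim\frac1X+\epsilon$ with $\epsilon\sim\Bernoulli(p)$ independent of $X$.

The proof in \cite{MMPPS}, the only earlier proof of their bounds that we know, works with this distribution. It checks the hypotheses of Furstenberg's theorem in order to obtain an atomless invariant law with $\lambda(p)=\E[\log X]$. It then derives identities for logarithmic moments of $X$, including moments restricted to $\{X<1\}$ and $\{X>1\}$, and extends one of them by induction to a product of $2^n$ affine functions of $X$. Estimating that product gives the bounds, and a comparison with the Fibonacci numbers gives their convergence.

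We replace these steps by a single observation (Lemma \ref{lem:block}). If we apply the matrices $Y_i$ to a nonnegative vector until a $1$ occurs among the $\epsilon_i$, then the larger entry of the result is exactly the sum of the two original entries. This lets us cut the product into independent blocks whose effect on a test vector is bounded by a scalar of known distribution. Grouping random matrices into blocks at stopping times is an old idea. Key \cite{Key87} used it to produce commuting blocks, and Sturman and Thiffeault \cite{ST} bounded the exponent of two random shears by dividing estimates for the mean logarithmic growth in a block by the mean block length. The latter is the closest precedent for our method. Regeneration also appears in the recent work of Bercu and Gamboa \cite{BG} on a different random Fibonacci recurrence. Our contribution is the choice of two stopping rules that yield exactly the constants of \cite{MMPPS}.

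We prove the following two statements about the model \eqref{eq:model}.
\begin{enumerate}
\item {\bf Bounds for $0<p<1$} (Theorem \ref{thm:p}): Let $W_n$ be the sum of the entries of $S_n\binom21$. For every $n\ge0$,
\[
\frac{\E[\log W_n]}{n+\frac4p-1}\le\lambda(p)\le\frac{\E[\log W_n]}{n+\frac2p},
\]
and both sides tend to $\lambda(p)$ as $n\to\infty$. The case $n=0$ is \cite[Theorem 3.1]{MMPPS}.

\item {\bf Bounds for $p=\frac12$} (Theorem \ref{thm:half}): Let $c_n$ be as in Definition \ref{def:array}. For every $n\ge0$,
\[
\frac{\log c_n}{(n+7)2^n}\le\lambda\left(\tfrac12\right)\le\frac{\log c_n}{(n+4)2^n},
\]
and both sides tend to $\lambda\left(\frac12\right)$ as $n\to\infty$. This is \cite[Theorem 3.2]{MMPPS}, the main theorem of that paper.
\end{enumerate}

Section \ref{sec:prelim} fixes notation and records two elementary facts. In Section \ref{sec:p} we construct the blocks and prove the bounds for general $p$, and in Section \ref{sec:half} we set $p=\frac12$.

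\section{Preliminaries}\label{sec:prelim}

We write column vectors as $(a,b)$ and set
\[
\be=(1,0),\qquad\bu=(1,1).
\]
Inequalities between vectors are entrywise, so they are preserved by nonnegative matrices. We take $\|M\|$ to be the maximum absolute row sum of $M$. For nonnegative $M$, this is the larger entry of $M\bu$. The symbol $\sim$ denotes equality in distribution.

We call the $\epsilon_i$ \emph{digits}, and to \emph{read} $\epsilon_i$ means to apply $Y_i$ to the current vector:
\begin{equation}\label{eq:moves}
(a,b)\longmapsto\begin{cases}(a+b,a)&\text{if }\epsilon_i=1,\\(b,a)&\text{if }\epsilon_i=0.\end{cases}
\end{equation}
For $a,b\ge0$, each move multiplies the maximum of the two entries by a factor between $1$ and $2$. Starting from $\bu$, we get
\begin{equation}\label{eq:monotone}
\|S_m\|\le\|S_{m+1}\|\quad\text{and}\quad 0\le\log\|S_m\|\le m\log2\qquad(m\ge0).
\end{equation}

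We also use the \emph{restart property} of i.i.d. sequences: if $\tau$ is an almost surely finite stopping time for the digits, then $\{\epsilon_{\tau+i}\}_{i\ge1}$ has the same law as $\{\epsilon_i\}_{i\ge1}$ and is independent of $(\tau,\epsilon_1,\dots,\epsilon_\tau)$. This follows by conditioning on the event $\{\tau=t\}$, which depends only on $\epsilon_1,\dots,\epsilon_t$.

\section{\texorpdfstring{$\Bernoulli(p)$}{Bernoulli(p)} Model}

\subsection{The case of general \texorpdfstring{$p$}{p}}\label{sec:p}

Recall that $W_n$ is the sum of the entries of the vector obtained from $(2,1)$ by reading $n$ digits. It takes finitely many values, all of them positive.

A \emph{run} consists of reading digits up to and including the next $1$. Its length is geometric with mean $\frac1p$. The zeros only exchange the two entries, so
\begin{equation}\label{eq:run}
\text{a run takes }(a,b)\text{ to }(a+b,a)\text{ or }(a+b,b).
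\end{equation}

\begin{lem}\label{lem:block}
Let $0<p<1$, $n\ge0$ and $\bv\in\{\bu,\be\}$. There are a stopping time $\tau\ge1$ and a random variable $Z\sim W_n$, determined by $\epsilon_1,\dots,\epsilon_\tau$, such that
\[
Z\be\le S_\tau\bv\le Z\bu\quad\text{almost surely}\qquad\text{and}\qquad
\E[\tau]=\begin{cases}n+\frac2p&\text{if }\bv=\bu,\\[2pt] n+\frac4p-1&\text{if }\bv=\be.\end{cases}
\]
\end{lem}

\begin{proof}
For $\bv=\bu$, read a run, then $n$ digits, then another run, and stop. The mean number of digits read is $n+\frac2p$. By \eqref{eq:run}, the vector moves as follows:
\[
(1,1)\xrightarrow{\ \text{run}\ }(2,1)\xrightarrow{\ n\text{ digits}\ }(a,b)\xrightarrow{\ \text{run}\ }(Z,a)\text{ or }(Z,b),\qquad Z:=a+b.
\]
The restart property at the end of the first run gives $Z\sim W_n$. Since $0\le a,b\le Z$, the final vector lies between $Z\be$ and $Z\bu$.

For $\bv=\be$, first read digits until the vector equals $\bu$, and then follow the rule above, which is possible by the restart property. From $(1,0)$, the digit $1$ leads to $(1,1)$. The digit $0$ leads to $(0,1)$, and then either digit leads back to $(1,0)$. Thus we make independent attempts with success probability $p$, where a success uses one digit and a failure uses two. The extra wait is $2G-1$ with $G$ geometric of mean $\frac1p$, and this adds $\frac2p-1$ to $\E[\tau]$.
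\end{proof}

The bounds follow by repeating these blocks.

\begin{thm}\label{thm:p}
Let $0<p<1$. For every $n\ge0$, the Lyapunov exponent of the model \eqref{eq:model} satisfies
\begin{equation}\label{eq:bounds}
p_n:=\frac{\E[\log W_n]}{n+\frac4p-1}\ \le\ \lambda(p)\ \le\ \frac{\E[\log W_n]}{n+\frac2p}=:q_n.
\end{equation}
Moreover, $p_n\to\lambda(p)$ and $q_n\to\lambda(p)$ as $n\to\infty$.
\end{thm}

\begin{proof}
Fix $n$ and $\bv\in\{\bu,\be\}$. Apply the rule of Lemma \ref{lem:block} repeatedly to the unread digits, starting each time from the same vector $\bv$. This gives times $0=T_0<T_1<\cdots$, matrices $B_j=Y_{T_j}\cdots Y_{T_{j-1}+1}$ and random variables $Z_j$ with
\[
S_{T_k}=B_k\cdots B_1\qquad\text{and}\qquad Z_j\be\le B_j\bv\le Z_j\bu.
\]
By the restart property, the pairs $(T_j-T_{j-1},Z_j)$ are independent copies of $(\tau,Z)$. Put $L_k=\log(Z_1\cdots Z_k)$. The strong law of large numbers gives $T_k/k\to\E[\tau]$ and $L_k/k\to\E[\log W_n]$ almost surely. Define $k=k(m)$ by $T_k\le m<T_{k+1}$. Then $m/k\to\E[\tau]$, and so almost surely
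\begin{equation}\label{eq:slln}
\lim_{m\to\infty}\frac{L_k}{m}=\lim_{m\to\infty}\frac{L_{k+1}}{m}=\frac{\E[\log W_n]}{\E[\tau]}=\begin{cases}q_n&\text{if }\bv=\bu,\\p_n&\text{if }\bv=\be.\end{cases}
\end{equation}

If $\bv=\bu$, iterating $B_j\bu\le Z_j\bu$ gives $S_{T_{k+1}}\bu\le Z_1\cdots Z_{k+1}\bu$. Hence $\log\|S_m\|\le L_{k+1}$ by \eqref{eq:monotone}.

If $\bv=\be$, iterating $B_j\be\ge Z_j\be$ gives $S_{T_k}\bu\ge S_{T_k}\be\ge Z_1\cdots Z_k\be$. Hence $\log\|S_m\|\ge L_k$ by \eqref{eq:monotone}.

Together with \eqref{eq:slln}, the two cases show that almost surely
\begin{equation}\label{eq:as}
p_n\le\liminf_{m\to\infty}\frac1m\log\|S_m\|\le\limsup_{m\to\infty}\frac1m\log\|S_m\|\le q_n.
\end{equation}
Since $\frac1m\log\|S_m\|$ lies in $[0,\log2]$, Fatou's lemma applies to both the lower and the upper limit. In view of \eqref{eq:lyap}, this proves \eqref{eq:bounds}. Finally,
\[
0\le q_n-p_n=\frac{2-p}{np+2}\,p_n\le\frac{2-p}{np+2}\,\lambda(p)\longrightarrow0,
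\]
so both bounds converge to $\lambda(p)$.
\end{proof}

Because $W_0=3$, the case $n=0$ reads $\frac{p\log3}{4-p}\le\lambda(p)\le\frac{p\log3}{2}$, which is \cite[Theorem 3.1]{MMPPS}.

\subsection{The case \texorpdfstring{$p=\frac12$}{p=1/2}}\label{sec:half}

It remains to express $\E[\log W_n]$ through the array introduced in \cite[Definitions 3.1 and 3.2]{MMPPS}.

\begin{defn}\label{def:array}
Start from $(a_0^1,b_0^1)=(2,1)$. For $n\ge0$ and $1\le k\le2^n$, let
\[
\big(a_{n+1}^k,b_{n+1}^k\big)=\big(a_n^k+b_n^k,\,a_n^k\big),\qquad
\big(a_{n+1}^{k+2^n},b_{n+1}^{k+2^n}\big)=\big(b_n^k,\,a_n^k\big).
\]
For $n\ge0$, put $c_n=\prod_{k=1}^{2^n}\big(a_n^k+b_n^k\big)$.
\end{defn}

\begin{thm}[{\cite[Theorem 3.2]{MMPPS}}]\label{thm:half}
Let $\lambda=\lambda\left(\frac12\right)$ be the Lyapunov exponent of the model \eqref{eq:model} with $p=\frac12$. For every $n\ge0$,
\[
\frac{\log c_n}{(n+7)2^n}\le\lambda\le\frac{\log c_n}{(n+4)2^n},
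\]
and both bounds converge to $\lambda$ as $n\to\infty$.
\end{thm}

\begin{proof}
The two rules in Definition \ref{def:array} are the two moves in \eqref{eq:moves}. So the pairs $(a_n^k,b_n^k)$, $1\le k\le2^n$, are the images of $(2,1)$ under the $2^n$ strings of $n$ digits, with one index $k$ for each string. When $p=\frac12$ these strings are equally likely, and therefore $\E[\log W_n]=2^{-n}\log c_n$. Now apply Theorem \ref{thm:p} with $\frac4p-1=7$ and $\frac2p=4$.
\end{proof}

Two further consequences of the argument are worth recording.

\begin{remark}
It is noted in \cite[Remark 3.2]{MMPPS} that the method of that paper does not appear to give a convenient form for the higher bounds at general $p$. Theorem \ref{thm:p} supplies one in terms of the same array. Indeed, the string $\epsilon_1,\dots,\epsilon_n$ corresponds to the index $k=1+\sum_{i=1}^n(1-\epsilon_i)2^{i-1}$. If $s_k$ denotes the number of ones in the binary expansion of $k-1$, the numerator in \eqref{eq:bounds} is
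\[
\E[\log W_n]=\sum_{k=1}^{2^n}p^{\,n-s_k}(1-p)^{s_k}\log\big(a_n^k+b_n^k\big).
\]
\end{remark}

\begin{remark}
The proof does not use the Furstenberg--Kesten theorem \cite{FK}. Letting $n\to\infty$ in \eqref{eq:as} recovers its conclusion for the model \eqref{eq:model}, namely that $\frac1m\log\|S_m\|\to\lambda(p)$ almost surely.
\end{remark}

\end{document}
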